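# Strict complementarity and the radius of active set identification for ℓ₂-ℓ₁ problems with random sign matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification function of Cheng and Dai finds the zero components of an $\ell_2$-$\ell_1$ solution in some neighbourhood of that solution, with or without strict complementarity. We ask whether strict complementarity actually fails, and how large the neighbourhood is, for compressive sensing problems with discrete data. Let the $m\times n$ matrix have independent entries $\pm1/\sqrt m$, with $m$ proportional to $n$. Let the regularization parameter and the signal amplitudes be of order one, and let zero and each occurring magnitude have positive frequency. Noise may be absent or subgaussian. We prove that the solution is unique and strictly complementary except with probability $Ce^{-m^c}$. Up to an error of this size, the complementarity margin is at most $\varepsilon/n$ with probability of exact order $\varepsilon$, for $0\le\varepsilon\le1$. The identification radius is at most $\varepsilon^2/n^2$ with probability $O(\varepsilon)$, and this is sharp for noiseless, sufficiently sparse signals. For random matrices with a fixed number $d\ge2$ of nonzeros per column and noiseless ternary signals, a positive fraction of the components is degenerate with high probability.

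*Key words and phrases.* $\ell_1$ minimization, compressive sensing, active set, strict complementarity, Littlewood–Offord problem.

## 1. Introduction

This paper is concerned with the $\ell_2$-$\ell_1$ problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|Ax-b\|^2+\mu\|x\|_1, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $\mu>0$. Write $g(x)=A^T(Ax-b)$. A solution $\bar x$ is *strictly complementary* if $|g_i(\bar x)|<\mu$ whenever $\bar x_i=0$.

Much of the local theory of methods for (1.1) depends on this property. The shrinkage iteration finds the zeros with $|g_i(\bar x)|<\mu$ in finitely many steps [10], and the number of steps can be bounded in terms of the gap in this inequality [14]. The local analysis in [16] assumes both uniqueness and strict complementarity.

Cheng and Dai [4] dispensed with strict complementarity by using an identification function, a notion that goes back to Facchinei, Fischer and Kanzow [9]; see [6] for recent work on degenerate problems. Their Theorem 2.1 provides a neighbourhood of $\bar x$, of unspecified size, in which all zeros are identified. They probe the range of the rule experimentally on noiseless random problems, including problems with zero-one and sign signals. This suggests two questions. Does degeneracy occur on such problems at all? How large is the neighbourhood?

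For continuous data the first question has a soft answer. The solution is almost surely unique when $A$ has a density [17], and for almost every $b$ some solution is strictly complementary [17, 18]. The matrices in [4] are derived from Gaussian ones. These arguments say nothing when $A$ is a random sign matrix and $b=Ax^s$ with $x^s\in\{0,\pm1\}^n$. Exact ties are then possible, and $n$ of them must be excluded at once. The classical Littlewood–Offord bound, of order $m^{-1/2}$ per tie, is too weak for this.

Two other lines of work come close. For very sparse signals, primal-dual witness arguments give uniqueness and strict dual feasibility by showing that the solution is supported within the support of $x^s$ [12, 21]. This inclusion fails when sparsity, $m$ and $n$ are proportional. In that regime the empirical distribution of the solution is known for Gaussian matrices [2, 13] and has been shown to be universal [11]. Such results do not see individual components, so they cannot exclude a tie. We know of no earlier proof of uniqueness or strict complementarity for sign matrices in this regime.

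We answer both questions under Assumption 2.1 below. It requires a sign matrix with $m\asymp n$, a fixed $\mu$ of order one, and a bounded signal in which zero and each occurring magnitude have positive frequency. Let $\Gamma$ be the complementarity margin and $R$ the identification radius (Definition 2.1). For $0\le\varepsilon\le1$ we prove the following.

(a) $c\varepsilon-Ce^{-m^c}\le\mathbb P(\Gamma\le\varepsilon/n)\le C\varepsilon+Ce^{-m^c}$. In particular, the solution is unique and strictly complementary except with probability $Ce^{-m^c}$. No recovery condition on the sparsity is needed.

(b) $\mathbb P(R\le\varepsilon^2/n^2)\le C\varepsilon+Ce^{-m^c}$. A matching lower bound holds for noiseless, sufficiently sparse signals.

(c) If the matrix instead has $d\ge2$ random nonzeros per column, then for noiseless ternary signals and all $\mu\in(0,1)$, at least $cn$ components are degenerate with high probability.

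Estimate (a) is an analogue for (1.1) of the Rudelson–Vershynin bound on the least singular value [15]. We use their method of measuring arithmetic structure by the distance to a lattice, together with Vershynin's device of reserving a small block of columns [19]. Two obstacles are specific to (1.1). First, the optimal support is one of exponentially many candidates, so we need a structure estimate with superexponentially small failure probability. Second, $b$ depends on the column being tested, which defeats the usual leave-one-out argument (see, e.g., [7]). We restore independence by exchanging entries between two columns that carry the same amplitude. A similar exchange is used for random regular digraphs in [5].

Section 2 relates $\Gamma$ and $R$ to leave-one-out scores. Section 3 proves (a) and (b), Section 4 proves (c), and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $a_i$ for the columns of $A$. The symbols $A_U$ and $x_U$ denote restrictions to an index set $U$.

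## 2. Motivation and properties

In this section $A$ is any matrix with unit columns. We first recall the rule of [4]. Let $S(y,t)$ be the shrinkage operator, with components $\operatorname{sgn}(y_i)\max\{|y_i|-t,0\}$. Fix $\nu,c_1,c_2>0$ and set
$$\psi_\nu(x)=S(x-\nu g(x),\nu\mu)-x,\qquad \rho(x)=\min\{c_1,\,c_2\sqrt{\|\psi_\nu(x)\|}\}.$$
The set $\mathcal A(x)=\{i:|x_i|\le\rho(x)\}$ estimates $\mathcal G(\bar x)=\{i:\bar x_i=0\}$. The degenerate indices form the set $\mathcal G_0(\bar x)=\{i\in\mathcal G(\bar x):|g_i(\bar x)|=\mu\}$.

**Definition 2.1.** If (1.1) has a unique solution $\bar x$, its *margin* and *identification radius* are
$$\Gamma=\min_i\{|\bar x_i|+\mu-|g_i(\bar x)|\},\qquad R=\sup\{t\ge0:\ \mathcal A(x)=\mathcal G(\bar x)\text{ whenever }\|x-\bar x\|<t\}.$$
Otherwise we put $\Gamma=R=0$.

Thus $\Gamma>0$ exactly when the solution is unique and $\mathcal G_0(\bar x)=\emptyset$.

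For an index set $E$, let $(P_E)$ be problem (1.1) with the constraint $x_E=0$. Let $\Pi_E$ be the projection onto the polyhedron $\{r:|a_i^Tr|\le\mu\text{ for all }i\notin E\}$. By the optimality conditions, every solution $x$ of $(P_E)$ has the same residual $r^E=b-Ax$, and
$$r^E=\Pi_E(b),\qquad b^Tr^E=\|r^E\|^2+\mu\|x\|_1. \tag{2.1}$$
We abbreviate $r^{\{i\}}$ and $r^{\{i,l\}}$ to $r^i$ and $r^{il}$.

If $E\subset E'$, then freezing $x_{E'}$ shows that $r^E=\Pi_{E'}(b-A_{E'}x_{E'})$. Since projections are nonexpansive,
$$\|r^E-r^{E'}\|\le\|A_{E'}x_{E'}\|. \tag{2.2}$$
For $l\notin E$ we also have
$$r^E=r^{E\cup\{l\}}\quad\text{if }\ |a_l^Tr^E|<\mu\ \text{ or }\ |a_l^Tr^{E\cup\{l\}}|\le\mu. \tag{2.3}$$
In the first case $x_l=0$ and (2.2) applies. In the second case the projection onto the larger polyhedron lies in the smaller one.

Define the *scores* $z_i=a_i^Tr^i$, and let $\Delta=\min_i\big||z_i|-\mu\big|$. Our first theorem says that the scores control the margin.

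**Theorem 2.1.** *Let $x$ be any solution of (1.1).*

(i) *If $|z_i|<\mu$, then $x_i=0$ and $|g_i(x)|=|z_i|$. If $|z_i|>\mu$, then $|x_i|\ge|z_i|-\mu$.*

(ii) *If $\Delta>0$, then the solution is unique and $\Gamma\ge\Delta$.*

*Proof.* If $|z_i|<\mu$, then $r^\emptyset=r^i$ by (2.3), which gives the first claim. In all cases (2.2) yields $|z_i|\le|a_i^Tr^\emptyset|+|x_i|\le\mu+|x_i|$, which gives the second.

If $\Delta>0$, part (i) shows that all solutions have the same support $\Lambda$. Suppose that $Av=0$ for some $v\ne0$ supported on $\Lambda$. Moving $x$ along $v$ or $-v$ until a component first vanishes preserves the optimality conditions. This produces a solution with smaller support, a contradiction. Hence $A_\Lambda$ is injective and the solution is unique. The bound $\Gamma\ge\Delta$ follows from (i). □

The next theorem passes from the margin to the radius.

**Theorem 2.2.** *Suppose that $\Gamma>0$, and let $L=2+\nu\|A\|^2$ and $\nu'=\min\{1,\nu\}$.*

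(i) *If $\|x-\bar x\|<\nu'\Gamma/L$, then $S(x-\nu g(x),\nu\mu)$ has the sign pattern of $\bar x$.*

(ii) *$R\ge\min\{c_1,\ c_2^2,\ \nu'\Gamma/L,\ \Gamma^2/(4c_2^2L)\}$.*

(iii) *If $0<|\bar x_i|\le\min\{c_1/2,\ c_2^2\nu'/4\}$ for some $i$, then $R\le4\bar x_i^2/(c_2^2\nu)$.*

*Proof.* Each number $|\bar x_i-\nu g_i(\bar x)|$ differs from $\nu\mu$ by at least $\nu'\Gamma$. The map $x\mapsto x-\nu g(x)$ is $L$-Lipschitz, so (i) follows.

For (ii), let $t=\|x-\bar x\|$ be less than the stated minimum. If $\bar x_i=0$, then (i) gives $(\psi_\nu(x))_i=-x_i$. Hence
$$\rho(x)\ge\min\{c_1,c_2\sqrt{|x_i|}\}\ge|x_i|.$$
If $\bar x_i\ne0$, then $|x_i|>\Gamma/2>c_2\sqrt{Lt}\ge\rho(x)$, because $\psi_\nu$ is $L$-Lipschitz and vanishes at $\bar x$.

For (iii), let $t=4\bar x_i^2/(c_2^2\nu)$. Then $t\le|\bar x_i|$ and $\nu t\le|\bar x_i|$. At $x=\bar x+t\operatorname{sgn}(\bar x_i)e_i$ we have $|(\psi_\nu(x))_i|=\nu t$. Therefore $\rho(x)\ge2|\bar x_i|\ge|x_i|$, and $i$ is wrongly placed in $\mathcal A(x)$. □

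We now specify the random problems.

**Assumption 2.1.** *The following hold for some constants $1\le\kappa\le K$.*

(i) *The entries of $A$ are independent and uniform on $\{\pm1/\sqrt m\}$. Moreover, $m/\kappa\le n\le\kappa m$, and $\mu\in[1/K,K]$ is deterministic.*

(ii) *$b=Ax^s+w$, where $x^s$ and $w$ are deterministic and*
$$\|x^s\|_\infty\le K,\qquad \sum_{j=1}^m e^{w_j^2/K}\le Km,\qquad \|x^s\|^2+\|w\|^2\ge m/K.$$

(iii) *The set $Z=\{i:x^s_i=0\}$ and each of the sets $Q_i=\{l:|x^s_l|=|x^s_i|\}$ have at least $n/K$ elements.*

This includes $w=0$ with a zero-one or sign signal of any fixed density in $(0,1)$. Subgaussian noise independent of $A$ is covered by conditioning on the noise, on the event that it satisfies (ii).

## 3. Probabilistic analysis

Assumption 2.1 is in force throughout this section. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $K$ and may change from line to line. We take $m$ large, since the main theorems then follow for all $m$ by enlarging $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cm}$. The standard concentration inequalities that we use can be found in [3, 20]. After changing the signs of some columns, we may assume that $x^s\ge0$.

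By [1] and [20, Theorem 4.4.5], there are $c_0$ and $C_0$, depending only on $\kappa$, such that w.o.p.
$$\|A\|\le C_0,\qquad \|Av\|\ge\tfrac12\|v\|\ \text{ for all } v \text{ with at most } c_0m \text{ nonzeros}. \tag{3.1}$$
Split an arbitrary $v$ into its $\lfloor c_0m\rfloor$ largest entries and a remainder, which has norm at most $\|v\|_1/\sqrt{c_0m}$. After enlarging $C_0$, we obtain from (3.1) that
$$\|v\|\le C_0\big(\|Av\|+\|v\|_1/\sqrt m\big)\quad\text{for all }v. \tag{3.2}$$

### 3.1. Spread of the residual and of the error

For a vector $v$, put $X(v)=m^{-1/2}\sum_j\xi_jv_j$, where the $\xi_j$ are independent uniform signs.

**Definition 3.1.** Let $0<\beta<1$. A vector $v$ is *$\beta$-spread* if $\|v\|\le\sqrt m/\beta$ and at least $\beta m$ of its coordinates satisfy $\beta\le|v_j|\le1/\beta$. These coordinates are called *good*.

We use two elementary facts about a $\beta$-spread vector $v$.

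(S1) Every vector within distance $\beta^2\sqrt m/4$ of $v$ is $(\beta/2)$-spread.

(S2) Let $J$ be the set of good coordinates and fix $M$. For large $m$, both $\mathbb P(X(v_J)\ge M)$ and $\mathbb P(X(v)\ge M)$ are at least a positive constant depending only on $\beta$ and $M$.

Fact (S1) follows by counting the coordinates that move by more than $\beta/2$. Fact (S2) follows from the Berry–Esseen theorem for $X(v_J)$ and the symmetry of the remaining sum.

**Lemma 3.1.** *There is a constant $\beta_0\in(0,1)$ such that, for each $E$ with $|E|\le2$, the following holds w.o.p. The residual $r^E$ is $\beta_0$-spread. Every solution $x$ of $(P_E)$, with support $\Lambda$, satisfies $\|x\|\le C\sqrt m$, and $(x-x^s)_\Lambda$ is $\beta_0$-spread.*

*Proof.* We work on the event (3.1), on which $\|b\|\le C\sqrt m$.

*Step 1: the data.* The $b_j$ are independent, with $\mathbb E\|b\|^2\ge m/K$ and $\sum_j\mathbb Eb_j^4\le Cm$. The lower tail bound for sums of nonnegative variables gives $\|b\|^2\ge m/(2K)$ w.o.p.

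We claim that for each $t>0$ there is $\epsilon>0$ such that w.o.p.
$$\|b_U\|\le t\sqrt m,\qquad \|A_{U'}^Tb\|\le t\sqrt m \tag{3.3}$$
for all row sets $U$ and column sets $U'$ of size at most $\epsilon m$.

For the first bound, note that $\|w_U\|^4\le C\epsilon m^2$. Also $\mathbb E\exp(c\|(Ax^s)_U\|^2)\le2^{|U|}$, because the entries of $Ax^s$ are independent and subgaussian.

For the second bound, write $b=b'+A_{U'}x^s_{U'}$. Then $\|A_{U'}^TA_{U'}x^s_{U'}\|\le C\sqrt{\epsilon m}$ and $\|b'\|\le C\sqrt m$. The vector $b'$ is independent of $A_{U'}$. Given such a $b'$, we have $\mathbb E\exp(c\|A_{U'}^Tb'\|^2)\le2^{|U'|}$.

In both cases there are $\exp(O(\epsilon\log(1/\epsilon))m)$ sets. Markov's inequality and a union bound prove (3.3) for small $\epsilon$.

*Step 2: the residual.* Let $r=r^E$. From $\phi(x)\le\phi(0)$ we get $\|r\|\le\|b\|$ and $\|x\|_1\le Cm$. Hence $\|x\|\le C\sqrt m$ by (3.2).

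Apart from its $\lfloor\epsilon m\rfloor$ largest entries, $A^Tb$ has entries of modulus at most $C\epsilon^{-1/2}$. By (3.3) and (2.1),
$$\frac m{2K}\le\|b\|^2=b^Tr+(A^Tb)^Tx\le Ctm+(1+C\epsilon^{-1/2})\,b^Tr.$$
Fixing a small $t$, we obtain $b^Tr\ge cm$.

Now apply (3.3) with a smaller $t$ and the corresponding $\epsilon$. If at most $\epsilon m$ entries of $r$ exceeded $t$ in modulus, we would have
$$b^Tr\le t\sqrt m\|r\|+t\|b\|_1\le Ctm,$$
a contradiction. At most $\epsilon m/2$ entries exceed $C\epsilon^{-1/2}$. Thus $r$ is $\beta$-spread for some constant $\beta$.

*Step 3: the error.* For $U\subset Z\setminus E$ with $|U|\le\epsilon m$, put $E_U=E\cup(Z\setminus U)$. The residual $r^{E_U}$ is independent of the columns indexed by $Z\setminus(E\cup U)$, and there are at least $cm$ of them.

Suppose that $r^{E_U}$ is $(\beta/2)$-spread. By (S2) and Chernoff's bound, at least $c'm$ of these columns satisfy $|a_i^Tr^{E_U}|\ge2\mu$, except with conditional probability $e^{-c'm}$. Here $c'$ does not depend on $\epsilon$. For a small constant $\epsilon$, this implication therefore holds for all such $U$ w.o.p.

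Suppose now that $U=\{i\in Z:|x_i|>t\}$ has at most $\epsilon m$ elements. By (2.2), $\|r-r^{E_U}\|\le Ct\sqrt m$. For small $t$, the vector $r^{E_U}$ is then $(\beta/2)$-spread by (S1). Since $|a_i^Tr|\le\mu$ for $i\notin E$, we obtain
$$\mu\sqrt{c'm}\le\|A^T(r-r^{E_U})\|\le Ct\sqrt m.$$
This is false for small $t$. Hence more than $\epsilon m$ entries of $(x-x^s)_\Lambda$ exceed $t$ in modulus. Together with the norm bound, this shows that the vector is spread. □

The next lemma provides every index with many inactive partners of the same amplitude.

**Lemma 3.2.** *For each $i$, w.o.p. at least $cm$ indices $l\in Q_i\setminus\{i\}$ satisfy $|a_l^Tr^i|<\mu$.*

*Proof.* Let $Q=Q_i\setminus\{i\}$, $\tau=x^s_i$, $H=\|A_Q^Tr^i\|^2$ and $Y=\mu^2|Q|-H$. Then $0\le Y\le\mu^2n$, and the number of indices in question is at least $Y/\mu^2$. We show that $\mathbb EY\ge cm$ and that $Y$ concentrates.

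*Step 1: the mean.* Fix $l\in Q$. Put $b'=b-\tau a_l$ and
$$F(a)=a^T\Pi_{\{i,l\}}(b'+\tau a),$$
so that $F(a_l)=a_l^Tr^{il}$. The vector $v=\Pi_{\{i,l\}}(b')$ is independent of $a_l$ and lies within distance $K$ of $r^{il}$. It is therefore $\beta$-spread w.o.p., with $\beta=\beta_0/2$.

Condition on the other columns, with $v$ spread, and let $J$ be the set of good coordinates of $v$. Condition also on the entries of $a_l$ outside $J$. With probability at least $3/4$, these entries contribute at most $2/\beta$ in modulus to $a_l^Tv$. Assume that they do. Since $|F(a_l)-a_l^Tv|\le K$, fact (S2) shows that each of the events $F\ge\mu$ and $F\le-\mu$ has conditional probability at least $c$.

By nonexpansiveness, flipping an entry $j\in J$ changes $F$ by at most
$$2(|v_j|+2K)/\sqrt m\le C/\sqrt m.$$
Let $\tilde F$ be $F$ truncated to $[-\mu/4,\mu/4]$. A flip leaves $\tilde F$ unchanged unless $|F|\le\mu/2$. The Efron–Stein inequality gives, conditionally,
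$$c\le\operatorname{Var}\tilde F\le|J|\,\frac Cm\,\mathbb P(|F|\le\mu/2).$$
Thus $|a_l^Tr^{il}|\le\mu/2$ with probability at least $c$. On this event $r^i=r^{il}$ by (2.3). Summing over $l$ gives $\mathbb EY\ge cm$.

*Step 2: concentration.* For $0<\lambda\le1$, define
$$V_\lambda=\min\Big\{\tfrac12\|b-A(x+y)\|^2+\mu\|x\|_1+\frac{\|y\|^2}{2\lambda}\Big\}.$$
The minimum is over $x_i=0$, $\operatorname{supp}y\subset Q$ and $\|x\|,\|y\|\le M\sqrt m$, where $M$ is a large constant. Define $V_0$ in the same way with $y=0$.

On the events of (3.1) and Lemma 3.1 we have $V_0=b^Tr^i-\frac12\|r^i\|^2$, and
$$V_0-\tfrac\lambda2H\le V_\lambda\le V_0-\tfrac\lambda2H+C\lambda^2m. \tag{3.4}$$
For the upper bound, take a solution $x$ of $(P_{\{i\}})$ and $y_Q=\lambda A_Q^Tr^i$. For the lower bound, apply $\frac12\|u\|^2\ge u^Tr^i-\frac12\|r^i\|^2$ to $u=b-A(x+y)$, and then minimize over $x$ and $y$ separately.

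Let $V$ be $V_0$ or $V_\lambda$. Let $V^{(j)}$ be the same minimum with row $j$ omitted, and put $W_j=V-V^{(j)}$. Inserting a minimizer for $V^{(j)}$ into $V$ gives
$$0\le W_j\le w_j^2+(Ah)_j^2,$$
where $\|h\|\le C\sqrt m$ and $h$ depends only on the other rows. Hence
$$\mathbb E[e^{cW_j}\mid\text{other rows}]\le2e^{w_j^2/K}.$$

Let $\mathbb E_j$ denote expectation given the first $j$ rows. The martingale differences of $V$ are $D_j=\mathbb E_jW_j-\mathbb E_{j-1}W_j$. Jensen's inequality gives $\mathbb E_{j-1}e^{c|D_j|/2}\le2e^{w_j^2/K}$. Consequently,
$$\mathbb E_{j-1}e^{sD_j}\le1+Cs^2e^{w_j^2/K}\quad\text{for }|s|\le c/4.$$
By Assumption 2.1(ii), $\mathbb Ee^{s(V-\mathbb EV)}\le e^{Cs^2m}$. Therefore
$$\mathbb P(|V-\mathbb EV|\ge\lambda^2m)\le2e^{-c\lambda^4m}.$$

For fixed $\lambda$, it follows from (3.4) that $Y$ lies within $C\lambda m$ of a deterministic number w.o.p. Since $0\le Y\le\mu^2n$, that number lies within $2C\lambda m$ of $\mathbb EY$. A small constant $\lambda$ now gives $Y\ge cm$ w.o.p. □

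### 3.2. Arithmetic structure of the residual

Fix
$$\beta=\min\{\beta_0/12,\,1/C_0\},\qquad \gamma=\beta/8,\qquad D_*=\exp(m^\gamma).$$
Write $\mathcal L(X,\eta)=\sup_y\mathbb P(|X-y|\le\eta)$.

**Definition 3.2.** A vector $v\in\mathbb R^N$ is *unstructured up to $D$* if $\operatorname{dist}(\theta v,\mathbb Z^N)\ge m^{1/4}$ for all $\theta\in[\beta/2,D]$.

This is a variant of the least common denominator of [15]. Parts (i) and (ii) of the following lemma adapt arguments from [15, 19].

**Lemma 3.3.** *Let $N\le\kappa m$. Let $v\in\mathbb R^N$ be $\beta$-spread and unstructured up to $D$, where $\beta/2\le D\le D_*$.*

(i) *$\mathcal L(X(v),\eta)\le C\eta$ for all $\eta\ge1/(D\sqrt m)$.*

(ii) *There is a set $J$ with $|J|\le2\kappa m^{1-\gamma}$ such that $\mathcal L(X(v_J),\eta)\le Cm^{\gamma/2}\eta$ for all $\eta\ge1/(D\sqrt m)$.*

(iii) *If $D=D_*$, $1/D_*\le\eta\le m^{-1/2}$ and $|y|\le2\mu$, then $\mathbb P(|X(v)-y|<\eta/2)\ge c\eta$.*

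*Proof.* Let $\chi$ be the characteristic function of $X(v)$, and put $\theta=|t|/(\pi\sqrt m)$. Since $|\cos\pi u|\le\exp(-2\operatorname{dist}(u,\mathbb Z)^2)$, we have
$$|\chi(t)|\le\exp\big(-2\operatorname{dist}(\theta v,\mathbb Z^N)^2\big).$$
For $\theta\le\beta/2$, each good coordinate contributes at least $\beta^2\theta^2$ to the squared distance. Hence
$$|\chi(t)|\le e^{-ct^2}\ \ (\theta\le\beta/2),\qquad |\chi(t)|\le e^{-2\sqrt m}\ \ (\beta/2\le\theta\le D). \tag{3.5}$$
Esseen's inequality [8] states that $\mathcal L(X,\eta)\le C\eta\int_{-1/\eta}^{1/\eta}|\chi(t)|\,dt$. Together with (3.5), it gives (i).

For (ii), put each index in $J$ independently with probability $q=m^{-\gamma}$. Take a grid in $[\beta/2,D]$ of mesh $\beta/\sqrt m$. It has at most $CD_*\sqrt m$ points. At each of them, Chernoff's bound shows that $\operatorname{dist}(\theta v_J,\mathbb Z^J)^2\ge q\sqrt m/2$, except with probability $\exp(-m^{1/2-\gamma}/8)$.

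Since $\gamma<1/4$, some $J$ satisfies all these inequalities, has size at most $2\kappa qm$, and contains at least $q\beta m/2$ good coordinates. Between grid points the distance changes by at most $1$. So (3.5) holds for $X(v_J)$ with the bounds $e^{-cqt^2}$ and $e^{-q\sqrt m/2}$. Esseen's inequality gives (ii).

For (iii), condition on the signs at the coordinates with $|v_j|>m^{1/3}$. There are at most $m^{1/3}/\beta^2$ of them. With probability at least $3/4$, their contribution to $X(v)$ has modulus at most $2/\beta$.

The remaining sum $X'$ has variance $\sigma^2\in[\beta^3,\beta^{-2}]$ and coefficients at most $m^{-1/6}$. Its characteristic function $\chi'$ satisfies (3.5) with $e^{-\sqrt m}$ in place of $e^{-2\sqrt m}$. By the central limit theorem on bounded intervals, and by these bounds elsewhere,
$$\int_{|t|\le D_*\sqrt m}|\chi'(t)-e^{-\sigma^2t^2/2}|\,dt\to0$$
uniformly in $v$.

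Let $\omega(u)=(1-4u^2)(\sin2u/2u)^4$. This function is at most the indicator of $(-\frac12,\frac12)$. It has integral $\pi/12$, and its Fourier transform is supported in $[-8,8]$. Let $G$ be a centered normal variable with variance $\sigma^2$. Fourier inversion gives, uniformly for bounded $y'$,
$$\mathbb P(|X'-y'|<\eta/2)\ge\mathbb E\,\omega\Big(\frac{X'-y'}\eta\Big)=\mathbb E\,\omega\Big(\frac{G-y'}\eta\Big)+o(\eta)\ge c\eta.$$
This proves (iii). □

The following lemma is the main step. It concerns the optimality system for one fixed support and sign vector. Its failure probability is small enough to be summed over all such choices.

**Lemma 3.4.** *Let $B$ be an $m\times p$ matrix with independent uniform entries $\pm1/\sqrt m$, where $p\le\kappa m$. Fix $u\in\mathbb R^m$, $\sigma\in\mathbb R^p$ and a set $I$ of rows. With probability at least $1-m^{-\gamma m}$, either $\|B\|>1/\beta$ or the following holds. For every solution of*
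$$r+Bh=u,\qquad B^Tr=\sigma \tag{3.6}$$
*such that $\|r\|\le\sqrt m/\beta$ and both $r_I$ and $h$ are $\beta$-spread, $r_I$ is unstructured up to $D_*$.*

*Proof.* Consider a solution that violates the conclusion. Look at the first $\theta\ge\beta/2$ at which $\theta r_I$ or $\theta h$ comes within $m^{1/4}$ of the integer lattice. This $\theta$ is at most $D_*$. It exceeds $\beta/2$, because at $\beta/2$ the good coordinates give a distance of at least $c\sqrt m$.

Round $\theta$ down to a point $D$ of a grid of mesh $\beta/\sqrt m$ starting at $\beta/2$. Both vectors are unstructured up to $D$. One of them, say $v\in\mathbb R^N$, satisfies
$$\operatorname{dist}(Dv,\mathbb Z^N)\le2m^{1/4},\qquad N\ge\beta m.$$
There are at most $CD_*\sqrt m$ choices of $D$ and of which vector is $v$. Fix one choice. Let $\mathcal P$ be the deterministic set of pairs $(r,h)$ having all the properties just listed, including the spread and norm conditions, but without (3.6). Put $\delta=m^{-1/4}/D$.

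*A net for $\mathcal P$.* The vector $v$ lies within $2\delta\sqrt m$ of a point of $D^{-1}\mathbb Z^N$ of norm at most $C\sqrt m$. There are at most $(CD)^N$ such points. The other $m+p-N$ coordinates lie in a ball of radius $C\sqrt m$, which has a $\delta\sqrt m$-net of size $(C/\delta)^{m+p-N}$. Hence $\mathcal P$ has a $6\delta\sqrt m$-net $\mathcal N\subset\mathcal P$ with
$$|\mathcal N|\le C^m\,m^{-N/4}\,\delta^{-(m+p)}. \tag{3.7}$$
If $\|B\|\le1/\beta$ and (3.6) has a solution in $\mathcal P$, then some $(r,h)\in\mathcal N$ satisfies
$$\|r+Bh-u\|^2+\|B^Tr-\sigma\|^2\le C\delta^2m. \tag{3.8}$$

*One point of the net.* Fix $(r,h)\in\mathcal N$, and choose $J$ for $h$ by Lemma 3.3(ii). Note that $\delta\ge1/(D\sqrt m)$. If a random variable $W$ satisfies $\mathcal L(W,\eta)\le M\eta$ for all $\eta\ge\delta$, then
$$\mathbb Ee^{-W^2/\delta^2}\le\sum_{k\ge0}e^{-k^2}M(k+1)\delta\le CM\delta.$$

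The entries of $B^Tr-\sigma$ with indices outside $J$ are independent and depend only on the columns outside $J$. Lemma 3.3(i), applied to $r_I$, allows $M=C$ for each of them. Given those columns, the $m$ entries of $r+Bh-u$ are independent, and Lemma 3.3(ii) allows $M=Cm^{\gamma/2}$. By the exponential Markov inequality, (3.8) has probability at most
$$C^m\,\delta^{p-|J|}\,(m^{\gamma/2}\delta)^m. \tag{3.9}$$

*The union bound.* We have
$$\delta^{-|J|}\le(m^{1/4}D_*)^{2\kappa m^{1-\gamma}}\le C^m.$$
Multiplying (3.7), (3.9) and the number of choices gives
$$C^m\,m^{-\beta m/4+\gamma m/2}=C^m\,m^{-3\gamma m/2}\le m^{-\gamma m}.$$
This proves the lemma. □

**Lemma 3.5.** *Let $|E|\le2$. Let $I$ be the set of all rows or, when $E=\{i,l\}$, the set of rows on which $a_i+a_l$ vanishes. Then w.o.p. $r^E_I$ is $\beta$-spread and unstructured up to $D_*$.*

*Proof.* For the first choice of $I$, the spread is given by Lemma 3.1. For the second, put $v=\Pi_E(b-A_Ex^s_E)$. This vector is independent of $A_E$ and lies within distance $2K$ of $r^E$, so it is $(\beta_0/2)$-spread w.o.p. The set $I$ contains each row independently with probability $1/2$. Hence $v_I$ is $(\beta_0/6)$-spread w.o.p., and $r^E_I$ is then $\beta$-spread by (S1).

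Fix a set $\Lambda$ disjoint from $E$ and a sign vector $s\in\{\pm1\}^\Lambda$. Condition on the columns outside $\Lambda$, which determine $I$. If a solution $x$ of $(P_E)$ has support $\Lambda$ and signs $s$, then $r=r^E$ and $h=(x-x^s)_\Lambda$ solve (3.6) with
$$B=A_\Lambda,\qquad u=w+A_{\Lambda^c}x^s_{\Lambda^c},\qquad \sigma=\mu s.$$
There are at most $3^n$ pairs $(\Lambda,s)$, and $3^nm^{-\gamma m}\le e^{-m}$. The conclusion follows from (3.1) and Lemmas 3.1 and 3.4. □

### 3.3. The margin and the radius

We can now determine the order of the lower tail of the margin.

**Theorem 3.1.** *Under Assumption 2.1, for all $0\le\varepsilon\le1$,*
$$c\varepsilon-Ce^{-m^c}\le\mathbb P(\Gamma\le\varepsilon/n)\le C\varepsilon+Ce^{-m^c}.$$
*In particular, with probability at least $1-Ce^{-m^c}$, problem (1.1) has a unique solution $\bar x$ and $\mathcal G_0(\bar x)=\emptyset$.*

*Proof.* Let $\eta\ge1/D_*$. Terms of the form $Ce^{-cm}$ are then smaller than $\eta^2$ and can be absorbed.

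*Upper bound.* Fix $i$ and $l\in Q_i\setminus\{i\}$. Since $x^s_i=x^s_l$, the vector $b$ depends on $a_i$ and $a_l$ only through $a_i+a_l$. The same is true of $r^{il}$, because $\Pi_{\{i,l\}}$ involves neither column.

Condition on $a_i+a_l$ and on all other columns. Let $I$ be the set of rows where $a_i+a_l$ vanishes. The entries of $a_i$ outside $I$ are now fixed, while those in $I$ are still independent and uniform. Thus $a_i^Tr^{il}$ is a constant plus a copy of $X(r^{il}_I)$. By Lemmas 3.5 and 3.3(i),
$$\mathbb P\big(\big||a_i^Tr^{il}|-\mu\big|\le\eta\big)\le C\eta.$$

If $|a_l^Tr^i|<\mu$, then $z_i=a_i^Tr^{il}$ by (2.3). By Lemma 3.2, there are at least $cm$ such indices $l$ w.o.p. Hence
$$\mathbb P\big(\big||z_i|-\mu\big|\le\eta\big)\le Ce^{-cm}+\frac1{cm}\sum_{l\in Q_i\setminus\{i\}}\mathbb P\big(\big||a_i^Tr^{il}|-\mu\big|\le\eta\big)\le C\eta.$$
Theorem 2.1 gives $\mathbb P(\Gamma\le\eta)\le\mathbb P(\Delta\le\eta)\le Cn\eta$. Taking $\eta=\max\{\varepsilon/n,1/D_*\}$ proves the upper bound.

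*Lower bound.* Let $\eta=c'\varepsilon/n$, where $c'$ is a small constant. We may assume that $\eta\ge1/D_*$, since otherwise the claim is trivial. For $i\in Z$, let $\mathcal E_i$ be the event $\mu-\eta<z_i<\mu$. By Theorem 2.1(i), it implies $\Gamma\le\eta$.

For $i\in Z$, the column $a_i$ is independent of $r^i$. Lemmas 3.5 and 3.3(iii) therefore give $\mathbb P(\mathcal E_i)\ge c\eta$.

For distinct $i,l\in Z$, the columns $a_i$ and $a_l$ are independent of each other and of $r^{il}$. Lemmas 3.5 and 3.3(i) give
$$\mathbb P\Big(\big||a_i^Tr^{il}|-\mu\big|\le8\eta,\ \ \big||a_l^Tr^{il}|-\mu\big|\le8\eta\Big)\le C\eta^2. \tag{3.10}$$
On $\mathcal E_i\cap\mathcal E_l$, repeated use of (2.3) shows that $r^\emptyset=r^i=r^l=r^{il}$. So this intersection is contained in the event in (3.10). Bonferroni's inequality yields
$$\mathbb P\Big(\bigcup_{i\in Z}\mathcal E_i\Big)\ge cn\eta-C(n\eta)^2\ge c\varepsilon$$
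once $c'$ is small. □

Because the exceptional probability is so small, uniqueness and strict complementarity hold simultaneously for polynomially many prescribed values of $\mu$ in $[1/K,K]$. This covers, for example, a prescribed continuation sequence in that interval.

Our second main theorem gives the size of the neighbourhood in [4, Theorem 2.1]. Its constants $c$ and $C$ may also depend on $\nu$, $c_1$ and $c_2$.

**Theorem 3.2.** *Under Assumption 2.1, for all $0\le\varepsilon\le1$,*
$$\mathbb P(R\le\varepsilon^2/n^2)\le C\varepsilon+Ce^{-m^c}.$$
*Moreover, there is $c_*>0$, depending only on $\kappa$, with the following property. If in addition $w=0$ and $x^s$ has at most $c_*m$ nonzeros, then*
$$\mathbb P(R\le\varepsilon^2/n^2)\ge c\varepsilon-Ce^{-m^c}.$$

*Proof.* On the event (3.1), Theorem 2.2(ii) gives $R\ge c\min\{\Gamma,1\}^2$. The first assertion follows from Theorem 3.1.

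For the second, let $T$ be the support of $x^s$ and work on the event (3.1). We first recall the usual sparsity bound. Let $x$ solve $(P_E)$ with $E\subset Z$, and put $h=x-x^s$ and $r=r^E=-Ah$. The optimality conditions give
$$\|r\|^2\le\mu(\|x^s\|_1-\|x\|_1)\le\mu(\|h_T\|_1-\|h_{T^c}\|_1).$$
Thus $\|h\|_1\le2\sqrt{|T|}\,\|h\|$. If $4C_0\sqrt{c_*}\le1$, then (3.2) yields $\|h\|\le2C_0\|r\|$, and hence $\|r\|\le2C_0\mu\sqrt{|T|}$. So $x$ has at most
$$\|A^Tr\|^2/\mu^2\le4C_0^4|T|$$
nonzeros. We also require $8C_0^4c_*\le c_0$.

Let $i\in Z$. Let $x$ solve (1.1) and let $x'$ solve $(P_{\{i\}})$. Then $x-x'$ has at most $c_0m$ nonzeros. By (3.1) and the monotonicity of the subdifferential of $|\cdot|$,
$$\tfrac14x_i^2\le\|A(x-x')\|^2=\sum_k(x_k-x'_k)\,a_k^T(r^i-r^\emptyset)\le|x_i|\,(|z_i|-\mu). \tag{3.11}$$

Take $\eta=c'\varepsilon/n\ge1/D_*$ as before. Let $\mathcal E_i'$ be the event that (3.1) holds and $\mu<z_i<\mu+\eta$. As above, $\mathbb P(\mathcal E'_i)\ge c\eta$. On $\mathcal E'_i$, Theorem 2.1(i) and (3.11) give $0<|x_i|\le4\eta$.

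On $\mathcal E'_i\cap\mathcal E'_l$ we therefore have $|a_i^Tr^\emptyset|=|a_l^Tr^\emptyset|=\mu$. Also $\|r^\emptyset-r^{il}\|\le8\eta$ by (2.2). Thus (3.10) applies again, and $\mathbb P(\bigcup_{i\in Z}\mathcal E_i')\ge c\varepsilon$.

On this union, either $\Gamma=0$ or Theorem 2.2(iii) gives $R\le64\eta^2/(c_2^2\nu)\le\varepsilon^2/n^2$, provided that $c'$ is small. By Theorem 3.1, the case $\Gamma=0$ has probability at most $Ce^{-m^c}$. □

By Theorems 2.2(i) and 3.1, a single shrinkage step identifies the zeros on a ball of radius $c\varepsilon/n$, except with probability $C\varepsilon+Ce^{-m^c}$. In the sparse noiseless case, Theorem 3.2 shows that the square root in $\rho$ reduces the scale from $n^{-1}$ to $n^{-2}$.

## 4. Sparse measurement matrices

The density of $A$ is essential in Theorem 3.1. The following theorem shows that the degeneracy anticipated in [4] is typical for sparse matrices.

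**Theorem 4.1.** *Fix $d\ge2$ and $K\ge1$, and let $m/K\le n\le Km$. Let the columns of $A$ be independent, each with a uniformly random support of size $d$ and independent uniform entries $\pm1/\sqrt d$ on that support. Let $b=Ax^s$, where $x^s\in\{0,\pm1\}^n$ has at least $n/K$ zeros and at least $n/K$ nonzeros. Then, with probability at least $1-Ce^{-cm}$,*
$$|\mathcal G_0(\bar x)|\ge cn$$
*for every $\mu\in(0,1)$ and every solution $\bar x$. Here $c$ and $C$ depend only on $d$ and $K$.*

*Proof.* Call an index $i$ with $x^s_i=0$ *tied* if there are indices $l_1,\dots,l_d$ in the support of $x^s$ with the following properties:

- the columns $a_{l_k}$ have disjoint supports;
- each of these supports meets that of $a_i$ in exactly one row, and $x^s_{l_k}a_i^Ta_{l_k}=1/d$;
- no further column meets the $d^2$ rows involved.

These $d+1$ columns form a separate block of (1.1). They are linearly independent, because each $a_{l_k}$ has a row that no other column meets. On this block take $x_i=0$ and $x_{l_k}=(1-\mu)x^s_{l_k}$. The residual is $r=\mu\sum_kx^s_{l_k}a_{l_k}$, and
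$$a_{l_k}^Tr=\mu x^s_{l_k},\qquad a_i^Tr=\mu.$$
So this is the unique solution on the block, and $i\in\mathcal G_0(\bar x)$.

Given $a_i$, there are at least $(cm)^d$ ways to assign indices $l_1,\dots,l_d$ to its $d$ rows. For each assignment, the first two properties hold with probability at least $(c/m)^d$. The third then holds with probability at least $(1-d^3/m)^n\ge c$. Different assignments give disjoint events. Hence the expected number of tied indices is at least $cn$.

Tied indices lie in distinct components of the bipartite graph of rows and columns. Replacing one column therefore changes their number by at most $2d+2$. The bounded differences inequality completes the proof. □

## 5. Conclusions

Under Assumption 2.1, problem (1.1) with a random sign matrix is unique and strictly complementary with very high probability, even when all its data are discrete. The lower tail of the margin is linear at the scale $1/n$. The identification function of [4] is exact on a ball of radius of order $n^{-2}$ with high probability, and this scale is sharp for noiseless, sufficiently sparse signals. For matrices with a bounded number of nonzeros per column, linearly many components are degenerate in the setting of Theorem 4.1, so a rule that does not rely on strict complementarity is needed there.

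Our results do not cover orthonormalized matrices, a parameter $\mu$ chosen from the data, or signals whose nonzero magnitudes are all distinct. We also do not know whether the error term $e^{-m^c}$ can be replaced by $e^{-cm}$.
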